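# Contextual Bandits with Untrusted Cross-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with cross-learning, pulling an arm in one context also reveals what the arm would have earned in other contexts. With $C$ contexts, $K$ arms and $T$ rounds, this lowers the regret from $\tilde O(\sqrt{CKT})$ to $\tilde O(\sqrt{KT})$. The counterfactual rewards, however, come from a model, and existing algorithms must be told where that model is correct. We show that this knowledge is unnecessary. A single algorithm has regret $\tilde O(\sqrt{KT})$ when the counterfactuals are unbiased, $\tilde O(\sqrt{mKT})$ when they are unbiased only inside each of $m$ unknown intervals of contexts, and $\tilde O(\sqrt{CKT})$ when they are arbitrary. Up to logarithms, each bound is optimal even for a learner who knows which case holds. The context distribution is unknown, and the rewards may be set by an oblivious adversary. Adaptation at no cost is impossible for general model selection problems, and we prove that it is also impossible here against an adaptive adversary. For ordinary adversarial contextual bandits, the same algorithm competes with every pruning of a decision tree at that pruning's own rate, and it adapts to unknown smoothness.

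**Key words:** contextual bandits, cross-learning, misspecification, model selection, first-price auctions

## 1. Introduction

A contextual bandit learner sees a context, pulls an arm and collects a reward. It aims to earn nearly as much as the best mapping from contexts to arms, and the optimal regret is of order $\sqrt{CKT}$. Balseiro, Golrezaei, Mahdian, Mirrokni and Schneider (2018) noticed that in many strategic problems the learner can also work out what its arm would have earned in other contexts. They called this *cross-learning* and showed that it reduces the regret to $\tilde O(\sqrt{KT})$. If cross-learning is possible only inside each of $m$ known groups of contexts, the rate is $\sqrt{mKT}$.

These counterfactual rewards are computed from a model, so we call them *reports*. A learner who believes biased reports can suffer linear regret. A learner who ignores accurate reports loses a factor of $\sqrt C$. Checking a report requires pulling the arm in the context concerned, which is the expense that cross-learning was meant to avoid. The learner therefore appears to need to know in advance how far the reports can be trusted. We show that it can do as well without knowing.

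### 1.1 Bidding with Correlated Values

In a first-price auction, the context is the bidder's value $v$ and the arm is a bid $b$. After winning, the bidder infers that value $v'$ would have yielded utility $v'-b$. This inference is valid if the highest competing bid is independent of the value.

In the exchange data of Balseiro et al., the two have a correlation of about $0.4$. They proposed that a cautious bidder cross-learn only between nearby values, and they asked for a theory of robustness to errors in the cross-learning hypothesis. The proposal leaves open which values count as nearby. The answer depends on the unknown correlation, and it may differ between low and high values. Our algorithm does as well, up to logarithms, as the best choice in hindsight.

### 1.2 Main Contributions

For a partition $P$ of the contexts, let $\mathrm{Bias}(P)$ be the cumulative bias of the reports that stay inside a part (Definition 1). Our results are as follows; see also Table 1.

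- **Adapting to every partition.** We give an algorithm, AUDIT.CL, whose regret under stochastic contexts is at most
$$\min_P\Big\{2\,\mathrm{Bias}(P)+\tilde O\big(\sqrt{|P|KT}\big)\Big\}.$$
The minimum runs over all partitions of $[C]$ into intervals. More generally, it may run over all partitions drawn from a given family of sets with small overlap.

- **An unconditional guarantee.** The same algorithm has regret $\tilde O(\sqrt{CKT})$ for arbitrary fixed sequences of contexts, rewards and reports.

- **Model selection without cross-learning.** For ordinary contextual bandits with oblivious contexts and rewards, we obtain regret $\tilde O(\sqrt{mKT})$ against every $m$-leaf pruning of a given tree of logarithmic depth, for all $m$ at once.

- **A lower bound for adaptive adversaries.** If rewards may react to past actions, then regret $\tilde O(\sqrt{KT})$ under unbiased reports forces regret $\tilde\Omega(s\sqrt{KT})$ when $s$ contexts are misreported.

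| | Unbiased reports | $s\ge1$ contexts misreported | Arbitrary reports |
|---|---|---|---|
| Optimal rate if the valid reports are known | $\sqrt{KT}$ | $\sqrt{sKT}$ | $\sqrt{CKT}$ |
| Trust every report | $\sqrt{KT}$ | linear | linear |
| Ignore every report | $\sqrt{CKT}$ | $\sqrt{CKT}$ | $\sqrt{CKT}$ |
| Corralling, tuned for the first column | $\sqrt{KT}$ | $s\sqrt{KT}$ | $C\sqrt{KT}$ |
| **AUDIT.CL** | $\sqrt{KT}$ | $\sqrt{sKT}$ | $\sqrt{CKT}$ |

*Table 1. Worst-case regret, up to logarithmic factors, with stochastic contexts and an oblivious adversary. The fourth row follows from inequality (2). Against an adaptive adversary, its middle entry cannot be improved when $s\lesssim\min\{C,\sqrt{CK}\}$ and $T\ge C^2K$ (Theorem 2).*

The main idea is to attach to each candidate set of contexts an *auditor* whose learning rate is random, heavy-tailed and secret. Together, the auditors cost about as much as the learner they monitor. If that learner falls too far behind, they earn enough extra reward to pay for doubling its learning rate.

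### 1.3 Related Work

Schneider and Zimmert (2023) obtained regret $\tilde O(\sqrt{KT})$ for cross-learning with an unknown context distribution. Huang and Huang (2024, 2025) added high-probability bounds and feedback graphs over arms. All of these works assume valid reports. Unreliable feedback of other kinds is studied by Sridhar et al. (2026), Ghasemi and Crowley (2026), and Foscari et al. (2026). Lu and Zhang (2026) learn arbitrary unknown groups of contexts under stochastic rewards, with regret polynomial in the number of contexts.

Our question is a form of the model selection problem of Foster, Krishnamurthy and Luo (2020). The standard tool for adversarial rewards is corralling (Agarwal et al. 2017). When it is tuned for the simplest model, its regret grows linearly with the complexity of the others. Marinov and Zimmert (2021) showed that this loss is unavoidable for general policy classes, and for switching regret against adaptive adversaries. Bilodeau et al. (2022) proved a related impossibility for untrusted causal structure. Positive results typically assume stochastic rewards and further conditions (Gur et al. 2022, Krishnamurthy et al. 2024). We know of no earlier algorithm that attains both end columns of the last row of Table 1.

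Several of our ingredients have precedents.

- Random checks at many scales are used for nonstationary stochastic problems by Auer et al. (2019) and Wei and Luo (2021).
- Spending accumulated gains on more aggressive play is due to Even-Dar et al. (2008). Favoring one bandit arm through the prior is due to Lattimore (2015).
- Weighting all prunings of a tree is due to Helmbold and Schapire (1997).
- Our selector uses an EXP3.P-style bonus (Auer et al. 2002) to compensate a rarely chosen subroutine, in the spirit of Foster, Gentile, Mohri and Zimmert (2020).
- Our advisor keeps one copy for each dyadic sampling rate, as in Jin et al. (2023). It replaces importance weights by waiting times, an idea related to Neu and Valko (2014).

## 2. Model and Preliminaries

### 2.1 Contextual Bandits with Untrusted Cross-Learning

Let $K,T\ge2$. Round $t$ has a random array of numbers $r_{i,t}(c\to c')\in[0,1]$, indexed by arms $i\in[K]$ and contexts $c,c'\in[C]$. Their means are $\mu_{i,t}(c\to c')$. The arrays are independent across rounds, and an oblivious adversary fixes their laws in advance. Point masses are allowed, so arbitrary fixed reward sequences are included.

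The contexts $c_t$ are either *stochastic* or *adversarial*. Stochastic contexts are i.i.d. from an unknown distribution $\mathcal D$, independently of the arrays. Adversarial contexts form an arbitrary sequence fixed in advance.

In round $t$ the learner sees $c_t$, pulls $I_t$, and observes the reports $r_{I_t,t}(c_t\to c')$ for all $c'$. It earns $r_t(I_t)$, where $r_t(i):=r_{i,t}(c_t\to c_t)$. Nothing is assumed about the reports with $c'\neq c_t$. The regret against a policy $\pi:[C]\to[K]$ is
$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big(r_t(\pi(c_t))-r_t(I_t)\big).$$

### 2.2 Trust Partitions

For a partition $P$ of $[C]$, let $P(c)$ be the part containing $c$.

**Definition 1 (Bias).** For $c'\in S\subseteq[C]$, let
$$\varepsilon_t(S,c')=\max_{i\in[K],\,c\in S}\big|\mu_{i,t}(c\to c')-\mu_{i,t}(c'\to c')\big|.$$
Under stochastic contexts, $\mathrm{Bias}(P)=\sum_{t=1}^T\mathbb E_{c\sim\mathcal D}\,\varepsilon_t(P(c),c)$.

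Refining a partition never increases its bias, and the partition into singletons has bias zero. In the language of Balseiro et al., a partition is a cross-learning graph made of disjoint cliques.

We say that the reports *are copies inside* $S$ if $r_{i,t}(c\to c')=r_{i,t}(c\to c)$ for all $c,c'\in S$ and all $i,t$. This always holds when $S$ is a singleton.

**Definition 2 (Candidate sets).** The learner is given a family $\mathcal V$ of nonempty subsets of $[C]$. A *$\mathcal V$-partition* is a partition of $[C]$ into members of $\mathcal V$, and we assume that one exists. The *overlap* $d$ is the smallest integer $d\ge2$ such that no context lies in more than $d$ members of $\mathcal V$.

The main example is the family of nodes of a balanced binary tree over $[C]$, for which $d=O(\log C)$. Throughout, we set
$$L=\lceil 10\ln(KT|\mathcal V|)\rceil\ge14,\qquad \eta_0=\frac{L}{\sqrt{dKT}}.$$

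### 2.3 Concentration Inequalities

We use the following standard facts. Each conclusion fails with probability at most $e^{-L}$.

- *Ville.* A nonnegative supermartingale started at $1$ stays below $e^L$. In particular, if $\mathbb E[e^{X_t}\mid\text{past}]\le1$ for all $t$, then every partial sum of the $X_t$ is at most $L$.
- *Azuma–Hoeffding.* If $T$ martingale differences each have conditional range of length at most $3$, then every partial sum is at most $3\sqrt{TL/2}$.
- *Chernoff.* A sum of independent $[0,1]$-valued variables is at most $3L$ if its mean is at most $L$. It is at least $1$ if its mean is at least $2L$.

## 3. An Algorithm for Untrusted Cross-Learning

We first describe two components, then the algorithm and its analysis. For the analysis, fix a $\mathcal V$-partition $P$ with $m$ parts and a policy $\pi$. We treat two cases together by defining a *target* $u_t\in[-2,1]$.

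- **Case (S).** Contexts are stochastic, and $u_t=r_t(\pi(c_t))-2\varepsilon_t(P(c_t),c_t)$.
- **Case (A).** Contexts are adversarial. Inside each part of $P$, the policy $\pi$ is constant and the reports are copies. Here $u_t=r_t(\pi(c_t))$.

### 3.1 Advisors and Selectors

Both components have a learning rate $\eta\in[\eta_0,1/(48K)]$. We write
$$\beta_\eta(p)=\frac{12K\eta}{\max\{p,\eta\}}.$$

**Advisors.** An advisor for a set $S$ is a learner that trusts all reports inside $S$. It is *called* in some of the rounds with $c_t\in S$. In a call it is told a probability $p_t$ and recommends an arm $A_t$. With probability $p_t$ it is then *selected*, which means that $A_t$ is pulled and the advisor sees the reports.

If $p_t\le\eta$, the advisor recommends arm $1$ and does nothing else. Otherwise, let $\rho$ be the power of two with $\rho<p_t\le2\rho$. A separate copy of the following procedure handles each value of $\rho$. The copy stores tables $Z$ and $\Sigma$ on $S\times[K]$, both initially zero.

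1. Add $Z$ to $\Sigma$. Set $w(i\mid c)\propto e^{-\eta\Sigma(c,i)}$ and draw $A_t\sim w(\cdot\mid c_t)$.
2. If selected, then with probability $\rho/p_t$ overwrite $Z(c,A_t)\leftarrow1-r_{A_t,t}(c_t\to c)$ for all $c\in S$.
3. Multiply $Z$ by $e^{-2\eta}$.

Thus each arm is charged its most recent reported loss, slowly discounted, until a new report replaces it. This needs no knowledge of $\mathcal D$.

The calls are *fair* if the following hold, conditional on the past and on round $t$ being a call:

- The probability $p_t$ is determined.
- In case (S), $c_t$ has law $\mathcal D$ conditioned on $S$.
- The array has its usual law and is independent of $(c_t,A_t)$.
- Selection is independent of $c_t$, $A_t$ and the array.

**Lemma 1 (Advisor).** *Let $S\in P$ and suppose that the calls are fair. With probability at least $1-3Le^{-L}$, every initial segment of the calls satisfies*
$$\sum_t\big(u_t-r_t(A_t)\big)\le\frac{5L^2}{\eta}+\sum_t\beta_\eta(p_t).$$

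**Selectors.** A selector keeps weights on finitely many *experts*, starting from positive prior weights of total at most $1$. In each round there are at most $d$ *options*. Each option $o$ names an arm, whose reward we write as $r_t(o)$, and each expert points to one option. Options to which no expert points are dropped.

Let $p_t(o)$ be the fraction of the weight that points to $o$. The selector draws an option $V_t\sim p_t$. It then multiplies the weight of each expert pointing to $o$ by
$$F_t(o)=1+\frac{\eta\, r_t(o)\,\mathbb I(V_t=o)+48K\eta^2}{p_t(o)}.$$

**Lemma 2 (Selector).** *Fix an expert with prior weight $\omega$, and let $o_t$ be its option in round $t$. There are random variables $N_t$ such that, after any number $n$ of rounds,*
$$\sum_t\Big(r_t(o_t)+\beta_\eta(p_t(o_t))-r_t(V_t)\Big)\le\frac{\ln(1/\omega)}{\eta}+48\eta dKn+\sum_tN_t .$$
*Moreover $\mathbb E\,e^{\eta N_t}\le1$, where the expectation is over the draw of $V_t$ alone.*

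Both lemmas are proved in the appendix. When they are added together, the terms $\beta_\eta$ cancel.

### 3.2 The AUDIT.CL Algorithm

If $\eta_0>1/(48K)$, then $T\le48L\sqrt{KT}$ and any play satisfies our bounds. Otherwise the algorithm runs in phases $j=0,1,2,\dots$, each started from scratch.

> **AUDIT.CL, phase $j$.** Set $\eta=2^j\eta_0$, $R=R_j=\eta dKT$ and $\hat\Gamma=0$.
>
> **Incumbent.** This is a selector with rate $\eta$. Its experts are the $\mathcal V$-partitions $P'$, with prior weights $(2|\mathcal V|)^{-|P'|}$. In round $t$, expert $P'$ points to the option $P'(c_t)$. Option $S$ names the arm recommended by an advisor for $S$ with rate $\eta$.
>
> **Auditors.** Each *block* $Q=(S,k)$, with $S\in\mathcal V$ and integer $0\le k\le\log_2T$, has an independent uniform $U_Q\in(0,1)$ and the rate
> $$\eta_Q=\min\Big\{\frac{\eta}{U_Q},\ \frac{\eta T}{2^k},\ \frac1{48K}\Big\}.$$
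> Its auditor is a selector with rate $\eta_Q$ and two experts, each with its own option. *Follow* has prior $1-\eta_Q^2$ and names the incumbent's arm. *Deviate* has prior $\eta_Q^2$ and names the arm recommended by the auditor's own advisor for $S$, which has rate $\eta_Q$.
>
> **In each round $t$:**
> 1. Observe $c_t$, and let the incumbent draw a proposed arm $b_t$.
> 2. With probability $1/2$, this is a *control round*. Pull $b_t$, update the incumbent and its advisors, and subtract the reward from $\hat\Gamma$.
> 3. Otherwise it is a *test round*, and the incumbent and its advisors stay as they were before the round. Choose at most one set $S\in\mathcal V$ containing $c_t$, each with probability $1/d$. If no set is chosen, pull $b_t$. If $S$ is chosen for the $n$th time in this phase, the round belongs to block $(S,\lfloor\log_2n\rfloor)$, whose auditor picks the arm and is updated. In either event, add the reward to $\hat\Gamma$.
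> 4. If $\hat\Gamma\ge600LR$, end the phase.

The incumbent's prior weights sum to at most $\sum_{n\ge1}2^{-n}=1$. Phase $j\ge1$ is reached only if $600LR_{j-1}\le T$. Hence $\eta\le\eta_Q\le1/(48K)$ always holds, and there are at most $L$ phases.

All advisors receive fair calls. The incumbent selects $S$ with probability equal to the relative weight of the partitions containing $S$, and this is the same for every $c_t\in S$. Likewise, a round is assigned to a block of $S$ with probability $1/(2d)$ for every $c_t\in S$.

Here is the intuition, ignoring $d$ and logarithms. An auditor costs about $\eta_QK$ per round relative to the incumbent. Since $\mathbb E\,\eta_Q\approx\eta$, all auditors together cost about $\eta KT$. Suppose that the incumbent falls short of the target by $G_S$ on a part $S\in P$. An auditor recovers this amount if $\eta_Q\gtrsim1/G_S$, which has probability about $\eta G_S$. The expected recovery is therefore about
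$$\eta\sum_{S\in P}G_S^2\ \ge\ \frac{\eta}{m}\Big(\sum_{S\in P}G_S\Big)^2 .$$
This exceeds the cost once the total shortfall exceeds $\sqrt{mKT}$, whatever $m$ and $\eta$ are. The statistic $\hat\Gamma$ measures the resulting profit, and the profit pays for the next phase.

### 3.3 Regret of AUDIT.CL

**Theorem 1 (Regret of AUDIT.CL).** *The following bounds hold for every $\mathcal V$-partition $P$.*

*(a) Under stochastic contexts, every policy $\pi$ satisfies*
$$\mathrm{Reg}(\pi)\le2\,\mathrm{Bias}(P)+O\big(d^{3/2}L^4\sqrt{|P|KT}\big).$$

*(b) Under adversarial contexts, suppose that the reports are copies inside each part of $P$. Then every policy $\pi$ that is constant on each part satisfies*
$$\mathrm{Reg}(\pi)\le O\big(d^{3/2}L^4\sqrt{|P|KT}\big).$$

### 3.4 Proof of Theorem 1

Let $R^*=L\sqrt{mdKT}$. We show that, with probability at least $1-1/T$,
$$\sum_{t=1}^T\big(u_t-r_t(I_t)\big)\le O(dL^3R^*).$$
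The left side never exceeds $T$, so taking expectations gives both parts of the theorem. We may assume that $T\ge672^2mK$, since the claim is otherwise trivial.

Fix a phase and condition on everything before it. For the analysis, let the phase run to round $T$, ignoring step 4. With sums starting at the first round of the phase, define
$$G(t)=\sum_{\tau\le t}\big(u_\tau-r_\tau(b_\tau)\big),\qquad \Gamma(t)=\sum_{\tau\le t}\big(r_\tau(I_\tau)-r_\tau(b_\tau)\big).$$
These are the incumbent's *shortfall* and the auditors' *profit*. The phase contributes $G-\Gamma$, evaluated at its true last round, to the sum we must bound.

Let $G_Q(t)$ and $\Gamma_Q(t)$ be the same sums restricted to the rounds of block $Q$, and let $n_Q(t)$ count those rounds. Let $\mathcal Q$ be the set of blocks $(S,k)$ with $S\in P$, so that $|\mathcal Q|\le mL$. We will use the relations
$$L^2/\eta\le R,\qquad mL^2/\eta=(R^*)^2/R,\qquad 3\sqrt{TL/2}\le R.$$

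Given the past, $c_t$, $b_t$ and the array, round $t$ is a control round with probability $1/2$. It lies in a block of $\mathcal Q$ with probability $1/(2d)$. Also, $\hat\Gamma-\Gamma$ is a sum of the rewards $r_\tau(b_\tau)$ with fair random signs. Four applications of Azuma–Hoeffding give, for all $t$,
$$|\hat\Gamma(t)-\Gamma(t)|\le R,\qquad \sum_{\text{control }\tau\le t}\big(u_\tau-r_\tau(b_\tau)\big)\ge\frac{G(t)}2-R,\qquad \sum_{Q\in\mathcal Q}G_Q(t)\ge\frac{G(t)}{2d}-R.\tag{1}$$

Inequalities (1) and the next three lemmas hold outside failure events, whose probabilities we add up at the end.

**Lemma 3 (Bounding the shortfall).** *For all $t$, $G(t)\le14(R^*)^2/R+98R$.*

*Proof.* Apply Lemma 2 to the incumbent with the expert $P$, for which $\ln(1/\omega)\le mL$. By Ville's inequality, $\sum N_\tau\le L/\eta$. Adding Lemma 1 for the advisors of the $m$ parts of $P$ gives
$$\sum_{\text{control }\tau\le t}\big(u_\tau-r_\tau(b_\tau)\big)\le\frac{7mL^2}{\eta}+48\eta dKT.\tag{2}$$
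Now use the second inequality in (1). ∎

Let $\mathcal G$ be the $\sigma$-field generated by all contexts and arrays, the assignment of rounds to control, test and blocks, and the randomness of the incumbent and its advisors. The adversary is oblivious, and the incumbent learns only from control rounds. Hence $G$, $G_Q$ and $n_Q$ are $\mathcal G$-measurable, while the variables $U_Q$ and the auditors' random draws are independent of $\mathcal G$. This is the only use of obliviousness.

**Lemma 4 (Bounding the profit).** *Let $\mathcal H\subseteq\mathcal Q$ be determined by $\mathcal G$ and the variables $U_Q$. For all $t$,*
$$\Gamma(t)\ge\sum_{Q\in\mathcal H}\Big(G_Q(t)-\frac{7L^2}{\eta_Q}\Big)-151LR.$$

*Proof.* Write $\mathrm{cost}_Q=\eta_Q\,dK\,n_Q(T)$.

For every $Q\in\mathcal Q$, apply Lemma 2 with the expert *deviate*, for which $\ln(1/\omega)\le L$. Bound $\sum N_\tau\le L/\eta_Q$ by Ville's inequality, and add Lemma 1. This gives
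$$\Gamma_Q(t)\ge G_Q(t)-7L^2/\eta_Q-50\,\mathrm{cost}_Q.\tag{3}$$

For every block that has started, apply Lemma 2 with the expert *follow*, for which $\ln(1/\omega)\le2\eta_Q^2$. This gives
$$\Gamma_Q(t)\ge-50\,\mathrm{cost}_Q-\sum_{\tau\le t,\ \tau\in Q}N_\tau.\tag{4}$$

We use (3) for the blocks in $\mathcal H$ and (4) for the others. Conditional on $\mathcal G$ and the $U_Q$, the set of rounds in the other blocks is fixed. Since $\eta\le\eta_Q$, Jensen's inequality gives $\mathbb E\,e^{\eta N_\tau}\le1$ in each such round. One application of Ville's inequality bounds the total of these $N_\tau$ by $L/\eta\le R$.

Conditional on $\mathcal G$, the costs are independent. Each lies in $[0,R]$, because $n_Q(T)\le2^k$ and $\eta_Q\le\eta T/2^k$. Also
$$\mathbb E\,\eta_Q\le\eta\,\mathbb E\min\{1/U_Q,T\}=\eta(1+\ln T)\le\eta L,$$
so the expected total cost is at most $LR$. By the Chernoff bound, the total cost is at most $3LR$. The total deduction is thus at most $150LR+R\le151LR$. ∎

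The next lemma is the central step. Let $G^\dagger=7000\,dL^2R^*$.

**Lemma 5 (A large shortfall ends the phase).** *If $R<R^*$, the phase ends no later than the first round $t$ with $G(t)\ge G^\dagger$.*

*Proof.* Condition on $\mathcal G$, and suppose that such a round exists. Then $t$ and the numbers $G_Q=G_Q(t)$ are fixed, while the $U_Q$ remain independent and uniform.

Let $g=LR^*/m=L^2\sqrt{dKT/m}$. Call a block $Q=(S,k)\in\mathcal Q$ *large* if
$$G_Q\ge g\qquad\text{and}\qquad G_Q\ge\frac{14L^2\,2^k}{\eta T}.$$
The sum of $2^k$ over the blocks that have started is at most $2T$. So the blocks of $\mathcal Q$ that are not large have total shortfall at most
$$mLg+28L^2/\eta\le L^2R^*+28R.$$
By the third inequality in (1),
$$\sum_{Q\text{ large}}G_Q\ge3500L^2R^*-L^2R^*-29R\ge3200L^2R^*.\tag{5}$$

Call a large block *caught* if $\eta_Q\ge14L^2/G_Q$. The second term in the definition of $\eta_Q$ meets this requirement because the block is large. The third term meets it because $g\ge672KL^2$. Hence the large blocks are caught independently, with probabilities
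$$\kappa_Q=\min\Big\{1,\frac{\eta G_Q}{14L^2}\Big\}\ge\frac{R}{R^*}.$$
The inequality uses $\eta g=L^3R/R^*$, $L\ge14$ and $R<R^*$.

Let $X=800LR$. We claim that
$$\sum_{Q\text{ caught}}G_Q/2\ge X.\tag{6}$$
This is certain if some large block has $\kappa_Q=1$ and $G_Q/2>X$. Otherwise, let $Y_Q=\min\{G_Q/2,X\}\cdot\mathbb I(Q\text{ is caught})$ for each large block. There are two cases.

- If $G_Q/2\le X$, then $\mathbb E\,Y_Q=\kappa_QG_Q/2\ge(R/R^*)\,G_Q/2$.
- If $G_Q/2>X$, then $\kappa_Q<1$, and $\mathbb E\,Y_Q=\eta XG_Q/(14L^2)\ge G_Q/2$ because $\eta R\ge L^2$.

By (5), $\sum_Q\mathbb E\,Y_Q\ge1600L^2R=2LX$. The Chernoff bound for the variables $Y_Q/X$ gives (6).

Now apply Lemma 4 with $\mathcal H$ the set of caught blocks. Each of them has $G_Q-7L^2/\eta_Q\ge G_Q/2$, so $\Gamma(t)\ge800LR-151LR$. By (1), $\hat\Gamma(t)\ge600LR$. The phase has therefore ended by round $t$. ∎

In each phase we use Lemma 4 twice: once above, and once with $\mathcal H=\emptyset$. Lemma 1 is invoked for at most $m+mL$ advisors, and there are at most $mL+9$ further failure events of probability at most $e^{-L}$. Over at most $L$ phases, the total failure probability is at most $8mL^3e^{-L}\le1/T$. Assume from now on that no failure occurs.

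Let the phases be $0,\dots,J$, with final shortfalls $G_j$ and final profits $\Gamma_j$. We have the following bounds.

- If $R_j<R^*$, then $G_j\le G^\dagger+1$ by Lemma 5, since $G$ grows by at most $1$ per round.
- If $R_j\ge R^*$, then $G_j\le112R_j$ by Lemma 3.
- If $j<J$, the stopping rule and (1) give $\Gamma_j\ge600LR_j-R_j\ge299LR_{j+1}$.
- Lemma 4 with $\mathcal H=\emptyset$ gives $\Gamma_J\ge-151LR_J$.

Adding these up,
$$\sum_{j=0}^J(G_j-\Gamma_j)\le L(G^\dagger+1)+\sum_{j=0}^J263LR_j-\sum_{j=1}^J299LR_j\le L(G^\dagger+1)+263LR_0 .$$
Since $R_0\le R^*$, the right side is $O(dL^3R^*)$. ∎

## 4. Regret Lower Bounds

### 4.1 Oblivious Adversaries

Suppose that the cross-learning graph is known and consists of $m$ disjoint cliques. Balseiro et al. (2018, Theorem 5 and Lemma 2) show that, for large $T$, every algorithm has regret $\Omega(\sqrt{mKT})$ on some stochastic instance. We embed their instances in our model by setting all reports between different cliques to zero. The clique partition then has no bias. So the term $\sqrt{|P|KT}$ in Theorem 1 cannot be improved for any partition, even if the learner is told that partition.

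Some restriction on the candidate partitions is also needed. Take two arms, let the better arm in each context be chosen at random, and let all reports be copies. The reports are unbiased inside each of two classes of contexts. They carry no extra information, however, so the usual $\Omega(\sqrt{CT})$ lower bound applies.

### 4.2 Adaptive Adversaries

An *adaptive* adversary chooses the law of the array of round $t$ after seeing the earlier rounds. It can therefore notice which contexts are being checked. We say that a context $c'$ is *misreported* if $\mu_{i,t}(c\to c')\ne\mu_{i,t}(c'\to c')$ for some $i,t,c$.

**Theorem 2 (Lower Bound with an Adaptive Adversary).** *There is an absolute constant $\gamma>0$ with the following property. Let contexts be uniform on $[C]$, and suppose that*
$$1\le s\le\lfloor C/s\rfloor(K-1),\qquad CK\le B\le\gamma\sqrt{CKT}.$$
*Suppose that an algorithm has regret at most $B$ on every i.i.d. instance with unbiased reports. Then its regret is at least $\gamma sKT/B$ against some adaptive adversary that misreports at most $s$ contexts.*

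*Proof.* Form $s$ disjoint groups of $\lfloor C/s\rfloor$ contexts. Each group has $n=\lfloor C/s\rfloor(K-1)\ge s$ pairs $(c,i)$ with $i\ne1$, and $CK/4\le sn\le CK$. Set
$$h=\big\lceil64000\,(B/(sn))^2\big\rceil,\qquad \Delta=(1000h)^{-1/2}.$$
Then $h\Delta\ge8B/(sn)$ and $\Delta=\Theta(CK/B)$. If $\gamma$ is small enough, then also $h\le T/(4C)$.

In the *null instance*, arm $1$ pays $1/2$ and every other arm pays a Bernoulli reward with mean $1/2-\Delta$. Reports about contexts other than $c_t$ equal these means. Call a pair $(c,i)$ *exhausted* once arm $i$ has been pulled $h$ times in context $c$. Each exhausted pair accounts for regret $h\Delta$. So the expected number of exhausted pairs under the null is at most $B/(h\Delta)\le sn/8$.

In the *alternative*, one uniformly random pair in each group is *special*. A special pair has mean $1/2+\Delta$ until it is exhausted, and mean $1/2-\Delta$ afterwards. Everything else, including the reports about other contexts, is as in the null.

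The interaction is a function of the first $h$ rewards of each pair and of further randomness whose law is the same in all instances. For one pair, consider the likelihood ratio of its first $h$ rewards, special versus null. Its second moment under the null is
$$1+\chi=\Big(1+\frac{4\Delta^2}{1/4-\Delta^2}\Big)^h\le e^{17h\Delta^2}\le1.02 .$$
For a group with a uniformly random special pair, the likelihood ratio is an average of $n$ independent such ratios. Its second moment is therefore $1+\chi/n$.

Condition on a given pair being special. The full likelihood ratio then has second moment
$$(1+\chi)(1+\chi/n)^{s-1}\le e^{2\chi}\le1.05 .$$
So the conditional law is within total variation distance $\frac12\sqrt{0.05}<\frac18$ of the null. Each pair is special with probability $1/n$. Summing over pairs, the expected number of special pairs that are ever exhausted is at most $s/8+s/8=s/4$.

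Let $\pi$ pull the special arms in their contexts and arm $1$ elsewhere. Measure rewards relative to always pulling arm $1$. Since $c_t$ is independent of the past, $\pi$ gains at least $(s-2\cdot s/4)\Delta T/C$ in expectation. The learner gains at most $sh\Delta\le s\Delta T/(4C)$. For some choice of the special pairs, the regret is thus at least $s\Delta T/(4C)=\Omega(sKT/B)$. ∎

This trade-off is attained. The proofs of Lemmas 1 and 2 do not use obliviousness, so (2) holds against an adaptive adversary when the incumbent is run alone in every round. Take the binary tree family and $\eta=B/(dKT)$, where $R_0\le B\le T/48$. The regret is then $O(B)$ under unbiased reports and $\tilde O(B+sKT/B)$ with $s$ misreported contexts.

## 5. Applications and Implementation

### 5.1 Unknown Cross-Learning Graphs

**Corollary 1.** *Let $\mathcal V$ be the nodes of a balanced binary tree over $[C]$. Up to factors polylogarithmic in $CKT$, AUDIT.CL has all of the following guarantees.*

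1. *Under stochastic contexts, its regret is at most $2\,\mathrm{Bias}(P)+\tilde O(\sqrt{|P|KT})$ for every partition $P$ into intervals.*
2. *Under stochastic contexts with $s\ge0$ misreported contexts, its regret is $\tilde O(\sqrt{(s+1)KT})$.*
3. *Under stochastic or adversarial contexts with arbitrary reports, its regret is $\tilde O(\sqrt{CKT})$.*

*Proof.* Every interval is a disjoint union of at most $2d$ nodes, and refinement does not increase the bias. This gives the first claim. For the second, isolate the misreported contexts using at most $2s+1$ intervals. For the third, apply Theorem 1 to the partition into singletons. ∎

### 5.2 Bidding in First-Price Auctions

**Corollary 2.** *Let the contexts be stochastic points of $[0,1]^D$, with $D$ fixed. Let $\mathcal V$ consist of the dyadic cubes down to depth $\lceil\log_2T\rceil$. Suppose that, for some unknown $\sigma\in[0,1]$ and $\alpha\in(0,1]$,*
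$$|\mu_{i,t}(c\to c')-\mu_{i,t}(c'\to c')|\le\sigma\|c-c'\|_\infty^\alpha\quad\text{for all }i,t,c,c'.$$
*Then, with no dependence on $C$, the regret of AUDIT.CL is*
$$\tilde O\Big(\sqrt{KT}+\sigma^{\frac D{2\alpha+D}}K^{\frac\alpha{2\alpha+D}}T^{\frac{\alpha+D}{2\alpha+D}}\Big).$$

*Proof.* Cubes of side $z$ give the bound $2\sigma z^\alpha T+\tilde O(\sqrt{z^{-D}KT})$. Take a dyadic $z$ within a factor of two of $\min\{1,(K/(\sigma^2T))^{1/(2\alpha+D)}\}$. ∎

Consider a bidder with $K$ allowed bids. Let $W_t(b\mid v)$ be the probability that bid $b$ wins in round $t$ when the value is $v$. After utilities are rescaled to $[0,1]$, the report from $v$ about $v'$ has bias at most $\frac12|W_t(b\mid v)-W_t(b\mid v')|$. If $W_t$ is $\sigma$-Lipschitz in $v$, Corollary 2 gives regret
$$\tilde O\big(\sqrt{KT}+(\sigma K)^{1/3}T^{2/3}\big).$$
The bidder need not know $\sigma$, and the competition may change over time. The bound moves continuously from the rate for independent values to the rate for Lipschitz contextual bandits.

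### 5.3 Contextual Bandits without Cross-Learning

A learner who receives no reports can create them by copying its own reward to every context. Theorem 1(b) then gives the following.

**Corollary 3.** *Fix a binary decision tree of depth $H\ge1$ over the contexts. For ordinary contextual bandits with oblivious contexts and rewards, one algorithm has regret at most $\mathrm{poly}(H,\log(KT))\sqrt{mKT}$ against every policy that is constant on the leaves of an $m$-leaf pruning. This holds for all $m$ at once.*

With copied reports, the hypothesis of Corollary 2 says that the mean rewards are Hölder continuous. We thus obtain the usual rate $T^{(\alpha+D)/(2\alpha+D)}$ (Rigollet and Zeevi 2010, Slivkins 2014) without knowing $\alpha$. This is consistent with the impossibility result of Gur et al. (2022), which concerns the faster rates available under a margin condition.

### 5.4 Implementation

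When $\mathcal V$ is a binary tree, the partitions need not be listed. Let $\omega(S)$ be $(2|\mathcal V|)^{-1}$ times the product of the factors $F_t(S)$ so far. The total weight of the partitions of $S$ satisfies
$$\Omega(S)=\omega(S)+\Omega(S')\,\Omega(S''),$$
where $S'$ and $S''$ are the children of $S$, and $\Omega(S)=\omega(S)$ at a leaf. To draw an option, walk from the root toward $c_t$ and stop at $S$ with probability $\omega(S)/\Omega(S)$. Only the values on this path change in a round. Auditors and advisor tables are created when first needed, so a round takes $O(dCK)$ arithmetic operations.

## 6. Conclusion

A learner does not need to know where cross-learning between contexts is valid. Against an oblivious adversary, it can use accurate reports at the optimal rate while remaining protected against inaccurate ones, and it loses only logarithmic factors. Against an adaptive adversary, a polynomial loss is unavoidable.

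We have not optimized the constants or the logarithmic factors, and we have not tested the algorithm empirically. It remains open whether the same adaptation is possible for nested cross-learning graphs that are far from unions of cliques. The optimal dependence on the overlap $d$ is also open, as is the adaptive trade-off when more than about $\sqrt{CK}$ contexts are misreported.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

In case (A), all rows of the advisor's tables are equal. We may then regard $S$ as a single context with rewards $r_t(i)$ and no bias. So it suffices to treat case (S).

Consider the copy with parameter $\rho$. We show that, with probability at least $1-3e^{-L}$, its first $N$ calls satisfy
$$\sum\big(u_t-r_t(A_t)\big)\le\frac{5L}\eta+\frac{6\eta KN}\rho\qquad\text{for all }N.\tag{7}$$
This implies the lemma. There are at most $\log_2(2/\eta)\le L$ copies, and $6\eta K/\rho\le\beta_\eta(p_t)$ in each of their calls. A call with $p_t\le\eta$ contributes at most $1\le\beta_\eta(p_t)$.

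If $\rho<\eta K$, then (7) is trivial, so assume that $\rho\ge\eta K$. Index the copy's calls by $n$. Let $\mathbb E_n$ condition on the past and on the current round being the $n$th call. Let $\mathbb E_c$ average over an independent context drawn from $\mathcal D$ conditioned on $S$. Let $Z_n$ and $w_n$ be the table and the distribution used in step 1, and let $Z_n'$ be the table after step 2. Thus $Z_1=0$ and $Z_{n+1}=e^{-2\eta}Z'_n$.

Column $i$ is overwritten with probability $q_n(i)=\rho\,\mathbb E_c\,w_n(i\mid c)>0$. All entries of $Z_n$ lie in $[0,1]$, so
$$\frac{w_{n+1}(i\mid c)}{w_n(i\mid c)}\in[e^{-\eta},e^\eta],\qquad\frac{q_{n+1}(i)}{q_n(i)}\in[e^{-\eta},e^\eta].\tag{8}$$

Let $y_n(c,i)$ be the conditional mean of $Z'_n(c,i)$ given that column $i$ is overwritten. Then
$$\mathbb E_nZ'_n(c,i)=Z_n(c,i)+q_n(i)\big(y_n(c,i)-Z_n(c,i)\big).\tag{9}$$
The number $y_n(c,i)$ is an average of $1-\mu_{i,t}(c'\to c)$ over $c'\in S$. It is therefore within $\varepsilon_t(S,c)$ of the true mean loss $1-\mu_{i,t}(c\to c)$. By the definition of $u_t$,
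$$\mathbb E_n\big[u_t-r_t(A_t)\big]\le\mathbb E_c\Big[\sum_iw_n(i\mid c)y_n(c,i)-y_n(c,\pi(c))\Big]=a_n+e_n+f_n,$$
where
$$\begin{aligned}
a_n&=\mathbb E_c\Big[\sum_iw_n(i\mid c)Z_n(c,i)-Z_n(c,\pi(c))\Big],\\
e_n&=\mathbb E_c\big[Z_n(c,\pi(c))-y_n(c,\pi(c))\big],\\
f_n&=\mathbb E_c\sum_iw_n(i\mid c)\big(y_n(c,i)-Z_n(c,i)\big).
\end{aligned}$$
Since $u_t-r_t(A_t)\in[-3,1]$, Hoeffding's lemma and Ville's inequality give
$$\sum\big(u_t-r_t(A_t)\big)\le\sum_{n\le N}(a_n+e_n+f_n)+2\eta N+L/\eta .\tag{10}$$

*The terms $a_n$.* Fix $c$ and let $\Psi_n=\sum_i\exp\big(-\eta\sum_{l\le n}Z_l(c,i)\big)$. By Jensen's inequality,
$$\frac{\Psi_{n-1}}{\Psi_n}=\sum_iw_n(i\mid c)e^{\eta Z_n(c,i)}\ge\exp\Big(\eta\sum_iw_n(i\mid c)Z_n(c,i)\Big).$$
Multiply over $n$, use $\Psi_0=K$, and bound $\Psi_N$ from below by its term $i=\pi(c)$. This gives $\sum_{n\le N}a_n\le(\ln K)/\eta$.

*The terms $e_n$.* Fix $c$ and $i=\pi(c)$, and drop both from the notation. Let $x_n=Z_n-y_n\in[-1,1]$ and $M_n=1+\eta Z_n/q_n$. By (8) and (9),
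$$\mathbb E_nM_{n+1}\le1+\frac{\eta e^{-\eta}\,\mathbb E_nZ_n'}{q_n}=\big(1-\eta e^{-\eta}x_n\big)+\frac{\eta e^{-\eta}Z_n}{q_n}.$$
We have $e^{\eta x_n}(1-\eta e^{-\eta}x_n)\le\exp\big(\eta x_n(1-e^{-\eta})\big)\le e^{\eta^2}$ and $e^{\eta x_n-\eta}\le1$. Hence
$$e^{\eta x_n}\,\mathbb E_nM_{n+1}\le e^{\eta^2}M_n.$$
So $M_{N+1}\exp\big(\sum_{n\le N}(\eta x_n-\eta^2)\big)$ is a nonnegative supermartingale started at $1$, and so is its average over $c$. Ville's inequality, the bound $M_{N+1}\ge1$, and Jensen's inequality give
$$\sum_{n\le N}e_n\le\eta N+L/\eta.$$

*The terms $f_n$.* Let
$$\Phi_n=\sum_i\frac{\mathbb E_c\big[w_n(i\mid c)Z_n(c,i)\big]}{q_n(i)},$$
and let $\Phi'_n$ be the same expression with $Z'_n$ in place of $Z_n$. Both lie in $[0,K/\rho]$. Put $\xi_n=\Phi'_n-\Phi_n$.

By (9), $\mathbb E_n\xi_n=f_n$. Also $|\xi_n|\le1/\rho\le1/\eta$, and $\xi_n\neq0$ with probability at most $\rho$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
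$$\mathbb E_ne^{-\eta\xi_n}\le\exp(-\eta f_n+\eta^2/\rho).$$
Ville's inequality gives $\sum_{n\le N}f_n\le\sum_{n\le N}\xi_n+\eta N/\rho+L/\eta$.

By (8), $\Phi_{n+1}\ge e^{-4\eta}\Phi'_n$. Since $\Phi_1=0$ and $K/\rho\le1/\eta$,
$$\sum_{n\le N}\xi_n=\Phi_{N+1}+\sum_{n\le N}(\Phi'_n-\Phi_{n+1})\le\frac1\eta+\frac{4\eta KN}\rho .$$

Substituting the three estimates into (10) bounds its right side by
$$\frac{3L+\ln K+1}{\eta}+\eta N\Big(3+\frac{4K+1}{\rho}\Big).$$
This is at most the right side of (7). We used Ville's inequality three times, which gives the stated probability. ∎

### A.2 Proof of Lemma 2

Let $\theta=48K\eta^2$, so that $4\eta^2\le\theta\le\eta$. In each round the total weight is multiplied by
$$\sum_op_t(o)F_t(o)\le1+\eta r_t(V_t)+\theta d .$$
The weight of one expert never exceeds the total weight. Therefore
$$\ln\omega+\sum_t\ln F_t(o_t)\le\eta\sum_tr_t(V_t)+\theta dn .$$
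This is the claimed inequality, with
$$N_t=r_t(o_t)+\beta_\eta(p_t(o_t))-\eta^{-1}\ln F_t(o_t).$$

It remains to bound $\mathbb E\,e^{\eta N_t}$. Write $p=p_t(o_t)$ and $r=r_t(o_t)$. Averaging over whether $V_t=o_t$,
$$\mathbb E\frac1{F_t(o_t)}=\Big(1-\frac{\theta}{p+\theta}\Big)\Big(1-\frac{p\,\eta r}{p+\theta+\eta r}\Big).$$
Since $\theta+\eta r\le2\eta$,
$$\frac{p\,\eta r}{p+\theta+\eta r}=\eta r-\frac{\eta r(\theta+\eta r)}{p+\theta+\eta r}\ge\eta r-\frac{2\eta^2}{p+\theta}.$$
Using $1-x\le e^{-x}$, $\theta-2\eta^2\ge\theta/2$ and $p+\theta\le2\max\{p,\eta\}$, we obtain
$$\mathbb E\frac1{F_t(o_t)}\le\exp\Big(-\eta r-\frac{\theta}{4\max\{p,\eta\}}\Big)=\exp\big(-\eta r-\eta\beta_\eta(p)\big).$$
Hence $\mathbb E\,e^{\eta N_t}\le1$. ∎
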